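# BEYOND ONE THIRD: THE PRICE OF CONSENSUS IN BYZANTINE-RESILIENT DECENTRALIZED BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The recent method SLBRD-M is formulated for any Byzantine fraction $\delta<1/2$ and reports an asymptotic error $O(\delta(\zeta_f^2+\zeta_g^2))$, where $\zeta_f$ and $\zeta_g$ measure upper- and lower-level heterogeneity. We determine how far such a guarantee can extend when honest agents must also approximately agree. We work on a synchronous complete network with a public coin and no signatures, and consider dimension-free guarantees for small $\zeta=\zeta_f+\zeta_g$.

The minimax sum of the mean-square stationarity and consensus errors is $\Theta(\delta\zeta^2)$ for $\delta<1/3$. For $1/3\le\delta<2/5$ it is $\Theta(\zeta^{2/3})$, up to a logarithmic factor when $\zeta_g\gg\zeta_f$. For $2/5\le\delta<1/2$ it is $\Theta(1/\log(1/\zeta))$, even with a common upper level and a lower level that only computes a mean.

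In the middle range the two levels can have different costs. If every honest output must be $\epsilon$-stationary, with $\zeta\ll\epsilon\ll1$, the optimal consensus error is $\Theta(\zeta_f/\epsilon^3+\zeta_g/\epsilon^2)$. Our lower bounds allow unlimited computation and communication, and our upper bounds are information-theoretic.

## 1 INTRODUCTION

In Byzantine-resilient decentralized bilevel optimization, an unknown set $\mathcal H$ of honest agents seeks a common stationary point of

$$\Phi_{\mathcal H}(x)=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}f_i(x,y^\star(x)),\qquad y^\star(x)=\arg\min_y\frac1{|\mathcal H|}\sum_{i\in\mathcal H}g_i(x,y).\tag{1}$$

Anonymous (2027) poses this problem for every Byzantine fraction $\delta<1/2$ and runs experiments up to $\delta=0.4$. Its method SLBRD-M is reported to reach the error $O(\delta(\zeta_f^2+\zeta_g^2))$, which matches the server-based lower bound of Li et al. (2026). The proofs require a small aggregator constant, and hence a small $\delta$. We ask what any algorithm can achieve in the rest of the range.

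Three difficulties arise. *First*, Byzantine agreement fails at $\delta=1/3$, but learning needs only approximate agreement, so a quantitative answer is required. *Second*, $\Phi_{\mathcal H}$ is nonconvex, and a lower bound must account for all of its approximate stationary points, including saddles. *Third*, the two levels act differently. Upper-level heterogeneity can tilt $\Phi_{\mathcal H}$ over long distances, whereas lower-level heterogeneity changes its values by only $O(\zeta_g)$.

**Table 1:** Dimension-free minimax errors in the model of Section 2, for small $\zeta=\zeta_f+\zeta_g$ and $C\zeta\le\epsilon\le c$.

| Byzantine fraction | Mean-square stationarity plus consensus error | Consensus error when every output is $\epsilon$-stationary |
|---|---|---|
| $\delta<1/3$ (from known tools) | $\Theta(\delta\zeta^2)$ | $0$ |
| $1/3\le\delta<2/5$ | $O(\zeta^{2/3})$ and $\Omega\big((\zeta_f+\zeta_g/\log\frac1{\zeta_g})^{2/3}\big)$ | $\Theta(\zeta_f/\epsilon^3+\zeta_g/\epsilon^2)$ |
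| $2/5\le\delta<1/2$ | $\Theta(1/\log\frac1\zeta)$ | $\Omega(1)$ if $\epsilon^2\le c/\log\frac1\zeta$ |

Our contributions, collected in Table 1, are as follows.

- For $1/3\le\delta<2/5$, we show that the optimal exponent of the heterogeneity drops from $2$ to $2/3$.
- In the same range, we determine the optimal consensus error when every output must be $\epsilon$-stationary. Lower-level heterogeneity is then cheaper than upper-level heterogeneity by a factor $1/\epsilon$.
- For $\delta\ge2/5$, we show that no dimension-free bound polynomial in $\zeta$ is possible. Even a small constant consensus error forces a stationarity error $\Omega(1/\log(1/\zeta))$, and this rate is attained.

### 1.1 Related Work

**Byzantine-resilient optimization.** The lower bound $\Omega(\delta\zeta^2)$ is due to Karimireddy et al. (2022), and its bilevel version to Li et al. (2026). Ruan et al. (2026) give tight bounds for robust distributed SGD under more general dissimilarity conditions. Without a server, El-Mhamdi et al. (2021) rule out asynchronous learning with arbitrarily accurate consensus and error $O(\zeta^2)$ at $\delta\ge1/3$. Gaucher et al. (2025) establish a corresponding breakdown point for robust gossip. These results do not determine the error attainable beyond breakdown.

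**Agreement and reproducibility.** Our simulations build on the covering argument of Fischer et al. (1986). The closest use of coverings with five parties that we know is arXiv:2612.12370, which proves that solvability of deterministic Byzantine tasks is undecidable. Ahn et al. (2022) study the trade-off between accuracy and output deviation for convex optimization with inexact gradients, and our convex example is in their spirit. Other borrowed tools are credited where they are used.

## 2 PRELIMINARIES

**Problem statement.** There are $n$ agents, of which at most $b$ are Byzantine, where $1\le b<n/2$. Write $\delta=b/n$ and $h=n-b$. Agents communicate in synchronous rounds over the complete graph. A receiver knows who sent each message, but there are no signatures. Byzantine agents know the instance and the entire past, and may send different messages to different agents.

**Algorithms.** An honest agent knows its own $f_i,g_i$ exactly, together with all problem parameters. It may compute anything and send messages of any size. After finitely many rounds it outputs $\hat x_i$. The model includes SLBRD and SLBRD-M with noiseless oracles.

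Fresh public randomness is revealed to everyone at the start and after each round. It may include an independent uniform label for every possible message, although our algorithms read only finitely many labels. Private coins that the adversary observes are a special case.

**Definition 1 (Minimax errors).** Let $\bar x$ be the mean honest output. The stationarity and consensus errors of an algorithm are

$$\mathcal S=\sup\mathbb E\|\nabla\Phi_{\mathcal H}(\bar x)\|^2,\qquad \mathcal D=\sup\mathbb E\,\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\|\hat x_i-\bar x\|^2.$$

The suprema range over all finite dimensions, all adversaries, and all *admissible* instances, meaning those that satisfy the assumptions of Section 4.1. Define:

- $\mathcal E^\star$ as the infimum of $\mathcal S+\mathcal D$ over all algorithms;
- $\mathcal D^\star(\epsilon)$ as the infimum of $\mathcal D$ over algorithms that guarantee $\|\nabla\Phi_{\mathcal H}(\hat x_i)\|\le\epsilon$ almost surely for every honest $i$.

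## 3 METHODOLOGY

This section describes the algorithm for $1/3\le\delta<2/5$. The simpler algorithms for the other ranges appear in Appendix B.2.

### 3.1 Hyperobjective Estimation

Every agent sends $(f_i,g_i)$ to everyone. Agent $i$ picks a set of at least $h$ reports that form an admissible instance, and calls its hyperobjective $\Phi_i$. Such a set exists because $\mathcal H$ is one.

Put $\alpha=\sqrt\delta/(1-2\delta)$, $\omega_f=C_0\alpha\zeta_f$, $\omega_g=C_0\alpha\zeta_g$ and $\omega=\omega_f+\omega_g$, where $C_0$ is a large constant. Call two functions *$t$-close* if their difference $\psi$ satisfies

$$|\psi(x)-\psi(x')|\le t\big(\omega_f\|x-x'\|+\omega_g\min\{\|x-x'\|,1\}\big)\quad\text{for all }x,x'.\tag{2}$$

Their gradients then differ by at most $t\omega$. Lemma 1 shows that $\Phi_i$ is $1$-close to $\Phi_{\mathcal H}$. It also shows that $\Phi_i$ lies in the class $\mathcal F$ of functions with $\ell$-Lipschitz gradient and $\Phi(0)-\inf\Phi\le\Delta$, for a constant $\ell$.

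### 3.2 The Proposed Algorithm

**Relaying.** Each agent $i$ fills a table indexed by the words over $[n]$ that begin with $i$. It starts with $A(i)=\Phi_i$. In round $t$, every agent sends its entries of length $t$. Agent $i$ stores as $A(iu)$ the value reported for $u$ by the first letter of $u$. Reports outside $\mathcal F$ are replaced by the zero function. Thus

$$A(iu)=A(u)\quad\text{whenever $i$ and the first letter of $u$ are honest.}\tag{3}$$

**The view graph.** Fix a scale $K$ and a set $I\subseteq\mathcal H$. Consider the words of length at most $3K+2$ that begin in $I$. Write $u\equiv_r u'$ if the two words have the same last letter and $A(u\sigma)=A(u'\sigma)$ for all words $\sigma$ with $0\le|\sigma|\le r$. Call $r$ *stable for $I$* if $\equiv_r$ and $\equiv_{r+1}$ coincide on these words.

For stable $r$, a *node* is a class $v=[u]$ with a representative $u$ of length at most $3K+1$. Each node has:

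- an *owner*, the last letter of $u$;
- a function $\Phi_v=A(u)$;
- a *name*, consisting of the owner and the table $(A(u\sigma))_{|\sigma|\le r}$.

Stability makes $v\cdot j:=[uj]$ well defined. A *quorum* is a set of $h$ nodes such that, for all members $v,v'$, we have $v\cdot\mathrm{owner}(v')=v'$ and the functions $\Phi_v,\Phi_{v'}$ are $2$-close. The graph $\Gamma_I$ joins two nodes when they share a quorum.

Agent $i$ builds $\Gamma_{\{i\}}$. If $r$ is not stable for $\{i\}$, it uses the single node $[i]$ instead. Let $B_i(t)$ be the ball of radius $t$ around $[i]$.

**Leaders and margins.** We use the random partition of Calinescu et al. (2005). Order the nodes by the public labels of their names. At an integer scale $K'\le K$, draw independent public uniform variables $\rho\in\{K',\dots,2K'-1\}$ and $k_0\in\{0,\dots,K'-1\}$.

The *leader* of agent $i$ is the first node of $B_i(\rho)$. Its *margin* is the largest $k\le k_0$ for which $B_i(\rho-k)$ and $B_i(\rho+k)$ have the same first node.

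> **Algorithm 1** (at honest agent $i$)
>
> **Require:** integers $K$ and $R$.
>
> 1. Compute $\Phi_i$ and relay for $3K+R+2$ rounds.
> 2. Draw a public uniform $r\in[R]$ and build the view graph. All randomness is drawn after communication ends.
> 3. **Option I.** Find the leader $v$ and margin $k$ at scale $K$. Output the $k$-th gradient descent iterate for $\Phi_v$, with initial point $0$ and step size $1/\ell$.
> 4. **Option II** (with $K=8^J$ and target $\epsilon$). For $j=0,\dots,J$, find the leader $v_j$ at scale $K_j=8^{J-j}$ and put $\epsilon_j=2^{-j}\epsilon/4$. Starting from $z_{-1}=0$, compute
> $$z_j\in\arg\min_x\ \Phi_{v_j}(x)+\sum_{l=0}^{j}\epsilon_l\|x-z_{l-1}\|,$$
> breaking ties by a fixed rule. Output $z_J$.

In Option I, an agent near a change of leader takes few steps, so the outputs of neighboring agents stay close. Option II nests the penalties of Ekeland (1974), much like the recursive regularization of Allen-Zhu (2018). It exploits the fact that the lower-level term in (2) is bounded.

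## 4 THEORETICAL ANALYSIS

### 4.1 Assumptions

We use the assumptions of Anonymous (2027), with the initial gap made explicit. Fix $L\ge\mu>0$ and $\Delta>0$.

**Assumption 1 (Regularity).** For $i\in\mathcal H$, the maps $\nabla f_i$, $\nabla g_i$ and $\nabla^2g_i$ are $L$-Lipschitz, $g_i(x,\cdot)$ is $\mu$-strongly convex, and $\|\nabla_yf_i(x,y^\star(x))\|\le L$. Moreover, $\Phi_{\mathcal H}(0)-\inf\Phi_{\mathcal H}\le\Delta$.

**Assumption 2 (Dissimilarity).** At every $(x,y)$, each of $\nabla_xf_i$ and $\nabla_yf_i$ has mean-square deviation at most $\zeta_f^2$ from its honest average. Each of $\nabla_yg_i$, $\nabla^2_{xy}g_i$ and $\nabla^2_{yy}g_i$ has mean-square deviation at most $\zeta_g^2$.

The positive constants $c,C$, and those hidden in $\Theta$, depend only on $L,\mu,\Delta$. Throughout, we assume

$$0<\zeta:=\zeta_f+\zeta_g\le c(1-2\delta)^2 .$$

Either $\zeta_f$ or $\zeta_g$ may be zero. We read $\zeta_g/\log(1/\zeta_g)$ as $0$ when $\zeta_g=0$.

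### 4.2 Minimax Results

**Theorem 1 (Mean-square error).** *In the model of Section 2, under the conditions of Section 4.1:*

*(a) If $\delta<1/3$, then $\mathcal E^\star=\Theta(\delta\zeta^2)$.*

*(b) If $1/3\le\delta<2/5$, then*
$$c\Big(\zeta_f+\frac{\zeta_g}{\log(1/\zeta_g)}\Big)^{2/3}\le\mathcal E^\star\le C\zeta^{2/3}.$$

*(c) If $2/5\le\delta<1/2$, then $\mathcal E^\star=\Theta(1/\log(1/\zeta))$. Moreover, every algorithm has $\mathcal S\ge c/\log(1/\zeta)$ or $\mathcal D\ge c$.*

**Remark 1 (Consequences for SLBRD).** No aggregator, momentum scheme or inner loop can extend the error $O(\delta\zeta^2)$, with comparable consensus, to $\delta\ge1/3$. The tested configuration $n=10$, $\delta=0.4$ falls under (c). These are worst-case statements, so they do not conflict with experiments on particular data and attacks.

**Theorem 2 (Separation of the two levels).** *Under the same conditions, let $C\zeta\le\epsilon\le c$.*

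*(a) If $\delta<1/3$, then $\mathcal D^\star(\epsilon)=0$.*

*(b) If $1/3\le\delta<2/5$, then*
$$\mathcal D^\star(\epsilon)=\Theta\Big(\underbrace{\zeta_f/\epsilon^{3}}_{\text{upper level}}+\underbrace{\zeta_g/\epsilon^{2}}_{\text{lower level}}\Big).$$

*(c) If $2/5\le\delta<1/2$ and $\epsilon^2\le c/\log(1/\zeta)$, then $\mathcal D^\star(\epsilon)\ge c$.*

**Remark 2 (Unequal roles of the levels).** In range (b), $\epsilon$-stationary outputs with consensus error $O(\epsilon^2)$ are possible exactly when $\zeta_f=O(\epsilon^5)$ and $\zeta_g=O(\epsilon^4)$. The symmetric quantity $\zeta_f^2+\zeta_g^2$ therefore does not capture this trade-off.

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

## 5 CONCLUSION

When approximate consensus is required, the quadratic error floor is attainable precisely for $\delta<1/3$. Beyond that point, the dimension-free error first has exponent $2/3$ and then becomes inverse-logarithmic.

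Several questions remain. Theorem 1(b) leaves a gap of at most $\log^{2/3}(1/\zeta_g)$ when lower-level heterogeneity dominates. Our algorithms exchange entire functions and are not efficient. The instance for $\delta\ge2/5$ has very large dimension, and we do not determine the rate in fixed dimension.

---

# APPENDIX

## A NOTATIONS AND TECHNICAL LEMMAS

Write $\Phi=\Phi_{\mathcal H}$. For a set $S$ of agents, a subscript $S$ denotes the average over $S$, and $y_S,\Phi_S$ denote the associated lower-level solution and hyperobjective. The standing bound on $\zeta$ gives $\omega\le\sqrt\zeta$.

**Lemma 1.** *Every admissible hyperobjective lies in $\mathcal F$. If two admissible instances on sets $S,S'$ of size at least $h$ agree on $S\cap S'$, then $\Phi_S$ and $\Phi_{S'}$ are $1$-close.*

*Proof.* Under Assumption 1, the hypergradient is Lipschitz with a constant $\ell=\ell(L,\mu)$ (Chen et al., 2024, Lemma B.2). This gives the first claim.

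Let $I=S\cap S'$. Let $a_i$ be one of the five derivatives in Assumption 2, with dissimilarity bound $\zeta_\bullet$. By Cauchy–Schwarz,

$$\|a_I-a_S\|=\frac1{|I|}\Big\|\sum_{i\in S\setminus I}(a_i-a_S)\Big\|\le\frac{\sqrt{bn}}{n-2b}\,\zeta_\bullet=\alpha\zeta_\bullet .$$

Hence $\|a_S-a_{S'}\|\le2\alpha\zeta_\bullet$, and strong convexity gives $\|y_S-y_{S'}\|\le2\alpha\zeta_g/\mu$. The formula $Dy_S=-[\nabla^2_{yy}g_S]^{-1}\nabla^2_{yx}g_S$ then gives $\|Dy_S\|\le L/\mu$ and $\|Dy_S-Dy_{S'}\|\le C\alpha\zeta_g$. Now write

$$\Phi_S-\Phi_{S'}=(f_S-f_{S'})(x,y_S)+\big[f_{S'}(x,y_S)-f_{S'}(x,y_{S'})\big].$$

The first term is $C\alpha\zeta_f$-Lipschitz. Since $\|\nabla_yf_{S'}(x,y_{S'})\|\le L$, the bracket and its gradient are both bounded by $C\alpha\zeta_g$. This gives (2) for large $C_0$. ∎

## B PROOF OF THE UPPER BOUNDS

### B.1 Proof Outline

For $\delta<2/5$, the honest agents see neighboring balls in a single graph of linear growth. Random leaders therefore change rarely. The following lemmas are proved in Appendix B.3.

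**Lemma 2 (Common graph).** *A node in $B_i(t)$ always carries a function that is $(2t+1)$-close to $\Phi$. With probability at least $1-n^{3K+3}/R$, the depth $r$ is stable for $\mathcal H$. In that event the honest nodes $[i]$ are pairwise adjacent in $\Gamma_{\mathcal H}$. For $t\le3K$, the ball $B_i(t)$ is then the same in $\Gamma_{\{i\}}$ and $\Gamma_{\mathcal H}$, with nodes identified by name.*

**Lemma 3 (Growth).** *If $\delta<2/5$, then balls around honest nodes in $\Gamma_{\mathcal H}$ satisfy $|B_i(2t)|\le90|B_i(t)|$ for all integers $t\ge1$.*

**Lemma 4 (Leaders).** *Let $\delta<2/5$, fix a depth that is stable for $\mathcal H$, and let $(v_i,k_i)$ be the leader and margin of honest agent $i$ at scale $K'$.*

*(i) For honest $i,j$, either $k_i=k_j=0$, or $v_i=v_j$ and $|k_i-k_j|\le1$.*

*(ii) For every fixed function $a\ge0$,*
$$\mathbb E\,a(v_i,k_i)\le\frac{300}{K'}\max_{v\in B_i(2K'-1)}\sum_{k<K'}a(v,k).$$

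*In particular, $\mathbb P(v_i\ne v_j)\le\mathbb P(k_i=0)\le300/K'$.*

### B.2 Proof of the Upper Bounds in Theorems 1 and 2

By smoothness, it suffices to bound $\mathbb E\|\nabla\Phi(\hat x_i)\|^2$ and $\mathbb E\|\hat x_i-\hat x_j\|^2$ for honest $i,j$.

**Parts (a).** For $n>3b$, the protocol of Pease et al. (1980) gives all honest agents the same list of reports, with the honest entries correct. They choose the same admissible set $S$ and the same $\omega$-stationary point of $\Phi_S$. By Lemma 1, this point is $2\omega$-stationary for $\Phi$, and $\omega\le C\sqrt\delta\,\zeta$.

**Theorem 1(b).** Use Option I with $K=\lceil\omega^{-2/3}\rceil$. Every possible leader $v$ satisfies $\|\nabla\Phi_v-\nabla\Phi\|\le4K\omega$. Along its gradient descent iterates $x_k^v$, smoothness of $\Phi$ gives

$$\Phi(x^v_{k+1})\le\Phi(x^v_k)-\frac1{2\ell}\|\nabla\Phi(x^v_k)\|^2+\frac{(4K\omega)^2}{2\ell}.$$

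Therefore

$$\sum_{k<K}\|\nabla\Phi(x^v_k)\|^2\le2\ell\Delta+16K^3\omega^2.\tag{4}$$

For a stable depth, Lemma 4(ii) yields

$$\mathbb E\|\nabla\Phi(\hat x_i)\|^2\le C(1/K+K^2\omega^2)\le C\omega^{2/3}.$$

By Lemma 4(i), two honest outputs are equal or are consecutive iterates of one trajectory. Hence

$$\ell\|\hat x_i-\hat x_j\|\le\|\nabla\Phi(\hat x_i)\|+\|\nabla\Phi(\hat x_j)\|+4K\omega,$$

and the consensus error is also $O(\omega^{2/3})$.

For an unstable depth, (4) still bounds the outputs and their gradients independently of $R$ and of the instance. Taking $R$ large makes this event negligible.

**Theorem 2(b).** Use Option II, with $K$ the largest power of $8$ not exceeding $(72\omega_f/\epsilon+\omega_g)^{-1}$. This quantity is at least $1$ in the stated range of $\epsilon$.

The total penalty is $(\epsilon/2)$-Lipschitz and $\Phi_{v_J}$ is $3$-close to $\Phi$. Hence, in every outcome,

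$$\|\nabla\Phi(z_J)\|\le\epsilon/2+3\omega\le\epsilon.$$

Comparing $z_0$ with $0$ gives $\|z_0\|\le4\Delta/\epsilon$. For $j\ge1$, the functions $\Phi_{v_j}$ and $\Phi_{v_{j-1}}$ are $36K_j$-close. Let $\psi=\Phi_{v_j}-\Phi_{v_{j-1}}$. Adding the optimality inequalities for $z_j$ and $z_{j-1}$, each tested at the other point, gives

$$\epsilon_j\|z_j-z_{j-1}\|\le\psi(z_{j-1})-\psi(z_j)\le36K_j\big(\omega_f\|z_j-z_{j-1}\|+\omega_g\big).$$

Our choice of $K$ ensures $36K_j\omega_f\le\epsilon_j/2$ and $K_j\omega_g\le8^{-j}$. Thus $\|z_j-z_{j-1}\|\le C4^{-j}/\epsilon$ for all $j\ge0$.

If the leaders of two agents first differ at level $j$, their outputs are within $C4^{-j}/\epsilon$. For a stable depth, this event has probability at most $300\cdot8^j/K$. The expected squared distance is therefore at most

$$\sum_j\frac{C\,8^j16^{-j}}{K\epsilon^2}\le\frac C{K\epsilon^2}\le C\Big(\frac{\zeta_f}{\epsilon^3}+\frac{\zeta_g}{\epsilon^2}\Big).$$

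Outputs always have norm at most $C/\epsilon$, so unstable depths are again negligible for large $R$.

**Theorem 1(c).** Agent $i$ runs gradient descent on $\Phi_i$ from $0$ with step size $1/\ell$. It outputs the iterate $x^i_k$, where $k\in\{0,\dots,K-1\}$ is public and uniform.

Let $x_k$ be the corresponding iterates for $\Phi$. Then $\sum_k\|\nabla\Phi(x_k)\|^2\le2\ell\Delta$ and

$$\|x^i_{k+1}-x_{k+1}\|\le2\|x^i_k-x_k\|+\omega/\ell.$$

Hence $\mathcal S+\mathcal D\le C(1/K+4^K\omega^2)$. Take $K=\lfloor\frac12\log_2(1/\omega)\rfloor$ and use $\omega\le\sqrt\zeta$. ∎

### B.3 Proof of Supporting Lemmas

#### B.3.1 Proof of Lemma 2

The first claim follows from Lemma 1 and the closeness condition in the definition of a quorum.

The relations $\equiv_r$ successively refine a partition of at most $n^{3K+3}$ words. At most that many depths are unstable, and $r$ is drawn after the tables are fixed.

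Suppose $r$ is stable for $\mathcal H$. By (3), $[i]\cdot j=[j]$ for honest $i,j$. Together with Lemma 1, this shows that any $h$ honest nodes form a quorum. Since $h\ge2$, honest nodes are pairwise adjacent.

Every quorum of $\Gamma_{\{i\}}$ is a quorum of $\Gamma_{\mathcal H}$. Conversely, a node at distance $t$ from $[i]$ in $\Gamma_{\mathcal H}$ has a representative that begins with $i$ and has length at most $t+1$. Agent $i$ therefore sees every quorum through a node at distance less than $3K$. ∎

#### B.3.2 Proof of Lemma 3

All quorums through a node $v$ lie in $\{v\cdot j:j\in[n]\}$, so their union has at most $n$ nodes. Two quorums that meet therefore share at least $2h-n$ nodes. Since $h>3n/5$, this number exceeds $h/3$.

This excludes two configurations, known in graph theory as the claw and the net (Duffus et al., 1981).

*No claw.* A quorum cannot meet three pairwise disjoint quorums, because it has only $h$ nodes.

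*No net.* There are no pairwise meeting quorums $Q_1,Q_2,Q_3$ together with quorums $P_1,P_2,P_3$ such that each $P_a$ meets $Q_a$ and neither of the other two $Q$'s. If the $Q_a$ had no common node, then $Q_2,Q_3,P_1$ would cut three disjoint parts of size above $h/3$ out of $Q_1$. If they had a common node, their union would contain the disjoint sets $Q_1$, $Q_2\cap P_2$ and $Q_3\cap P_3$. Its size would then be at least $h+2(2h-n)>n$.

Run breadth-first search in the intersection graph of the quorums, starting from some $Q_0\ni[i]$. We claim that no layer contains three pairwise disjoint quorums. This is clear for layer $0$, and for layer $1$ it follows from the absence of claws.

Suppose the claim holds for layer $k\ge1$, and that $P_1,P_2,P_3$ are pairwise disjoint in layer $k+1$. Choose parents $Q_1,Q_2,Q_3$. Each $Q_a$ meets only $P_a$ among the $P$'s, since otherwise its own parent would complete a claw.

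By induction, two of the parents meet, say $Q_1$ and $Q_2$. A parent $Q'$ of $Q_1$ also meets $Q_2$, since otherwise $Q',P_1,Q_2$ form a claw at $Q_1$. If $k\ge2$, then $Q_1,Q_2,Q'$ form a net with $P_1,P_2$ and a parent of $Q'$. If $k=1$, there are three cases.

- If $Q_3$ meets neither $Q_1$ nor $Q_2$, then $Q_1,Q_2,Q_0$ form a net with $P_1,P_2,Q_3$.
- If it meets both, then $Q_1,Q_2,Q_3$ form a net with $P_1,P_2,P_3$.
- If it meets exactly one, say $Q_1$, then $Q_2,Q_3,P_1$ form a claw at $Q_1$.

Each case is impossible, which proves the claim.

The quorums that meet a given quorum $Q$ cover at most $3n$ nodes. Indeed, each covered node shares a quorum with more than $h/3$ members of $Q$, while each member of $Q$ shares a quorum with at most $n$ nodes. By the claim, each layer covers at most $6n$ nodes. Hence $|B_i(2t)|\le6n(2t+1)\le18nt$.

If $B_i(t)=B_i(2t)$, we are done. Otherwise take a geodesic of length $t$ from $[i]$, and choose quorums through its nodes at distances $0,3,6,\ldots\le t-1$. These quorums are disjoint and lie in $B_i(t)$. Thus $|B_i(t)|\ge ht/3\ge nt/5$. ∎

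#### B.3.3 Proof of Lemma 4

(i) Suppose $k=k_i\ge1$. Since $[i]$ and $[j]$ are adjacent,

$$B_i(\rho-k)\subseteq B_j(\rho-k+1)\subseteq B_j(\rho+k-1)\subseteq B_i(\rho+k).$$

All four balls have the same first node, so $v_j=v_i$ and $k_j\ge k_i-1$. Exchanging $i$ and $j$ finishes this part.

(ii) Fix the order. The radii $t$ for which $v$ is first in $B_i(t)$ form an interval $[t_1,t_2]$, possibly unbounded. When $v_i=v$, we have $k_i=\min\{k_0,\rho-t_1,t_2-\rho\}$. Each pair $(v,k)$ therefore has conditional probability at most $3/K'$.

Apart from the first node of $B_i(K')$, every possible leader lies in $B_i(2K')$ and precedes all of $B_i(K')$. The expected number of possible leaders is thus at most $1+|B_i(2K')|/|B_i(K')|\le91$. Multiplying the two bounds proves (ii). ∎

## C PROOF OF THE LOWER BOUNDS

### C.1 Proof Outline

We turn an algorithm into a slowly varying choice of stationary points along a graph, and then construct functions for which no such choice exists. Below, $a>0$ is a small constant depending on $L,\mu,\Delta$.

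**Placing the data.** Let $F(x,t)$ have $L$-Lipschitz gradient and satisfy $\|\nabla_tF\|\le L$. Assume $F(0,t)-\inf_xF(x,t)\le\Delta$ for all $t$ in a convex set of *data*. An agent can hold the datum $t$ in two ways:

$$\text{lower placement: }\ f_i=F(x,y),\quad g_i=\tfrac\mu2\|y-t\|^2;$$

$$\text{upper placement: }\ f_i=F(x,t),\quad g_i=\tfrac\mu2\|y\|^2.$$

If all honest agents hold $t$, the hyperobjective is $F(\cdot,t)$. Call $t,t'$ *compatible* if $\mu\|t-t'\|\le\zeta_g$ in the lower placement, or if $\sup_x\|\nabla_xF(x,t)-\nabla_xF(x,t')\|\le\zeta_f$ in the upper placement. Every mixture of two compatible data is admissible.

**Lemma 5 (Simulation).** *Let $G$ be a finite graph. Suppose either that $G$ is a path and $\delta\ge1/3$, or that $G$ is 3-regular and $\delta\ge2/5$. Fix a placement and data $t_v$ that are compatible along every edge. Every algorithm yields jointly distributed points $X_v$ with*

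$$\mathbb E\|\nabla_xF(X_v,t_v)\|^2\le\mathcal S,\qquad\mathbb E\|X_u-X_v\|^2\le C\mathcal D\quad\text{for every edge }uv.$$

*If all honest outputs are almost surely $\epsilon$-stationary, the first inequality can be replaced by $\|\nabla_xF(X_v,t_v)\|\le\epsilon$ almost surely.*

The next lemma supplies a function whose approximate stationary points all record a point near the datum with exponentially fine precision.

**Lemma 6 (Amplifier).** *Let $T\ge C$ and let $\mathcal U$ be a finite set of unit vectors. There are a function $F$ as above, on a finite-dimensional space, and data $(t_\theta)_{\theta\in\mathcal U}$ with the following properties.*

*(i) $\|t_\theta-t_{\theta'}\|^2\le e^{2T}(1-\langle\theta,\theta'\rangle)$.*

*(ii) To each pair $(x,\theta)$ with $\|\nabla_xF(x,t_\theta)\|^2\le c/T$, one can assign a vector $p(x,\theta)$ within $\sqrt2e^{-T/2}$ of $\theta$.*

*(iii) For two such pairs with $\|x-x'\|\le1$, we have $\|p(x,\theta)-p(x',\theta')\|\le3e^{-9T/2}$.*

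### C.2 Proof of the Lower Bounds in Theorems 1 and 2

**Theorem 1(a).** We use the two-instance argument of Karimireddy et al. (2022). Let

$$f_i=a\sqrt{1+(x-y)^2}-s_ix,\qquad g_i=\tfrac\mu2(y-t_i)^2.$$

Give $h$ agents $(s_i,t_i)=(0,0)$ and the other $b$ agents $(\zeta_f,\zeta_g/\mu)/\sqrt\delta$. The first group cannot tell whether the second is honest or is Byzantine and following the protocol. Both instances are admissible.

With $\chi(u)=u/\sqrt{1+u^2}$, the two hypergradients are $a\chi(x)$ and $a\chi(x-\sqrt\delta\zeta_g/\mu)-\sqrt\delta\zeta_f$. At every $x$, one of them has magnitude at least $c\sqrt\delta\,\zeta$. By smoothness, the average of $\mathbb E|\Phi'(\hat x_i)|^2$ over the first group is at most $C(\mathcal S+\mathcal D)$ in both instances. Hence $\mathcal S+\mathcal D\ge c\delta\zeta^2$.

**Theorem 1(b).** Suppose $\mathcal S+\mathcal D\le\mathcal E$ with $\mathcal E>0$, and put $\beta=4\sqrt{\mathcal E}/a$. We may assume that $\beta$ is below a small constant. For $\vartheta\in\{0,1\}$, define

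$$F(x,t)=a\Big[\sqrt{1+(\beta x-t)^2}+\vartheta\cos(t/2)\cos x\Big].$$

Apply Lemma 5 to the path with data $t_k=-\pi+2\pi k/N$, for $0\le k\le N$.

At $t=\pm\pi$, we have $|\partial_xF|\ge a\beta/\sqrt2$ whenever $|\beta x-t|\ge1$. By Markov's inequality, this happens with probability at most $1/8$ at each end. Hence

$$\mathbb P(X_N-X_0\ge4/\beta)\ge3/4,\qquad \mathbb E|X_{k+1}-X_k|^2\le C\beta^2.\tag{5}$$

*Upper level ($\zeta_f>0$).* Take $\vartheta=0$ and $N=\lceil2\pi a\beta/\zeta_f\rceil$, in the upper placement. Then (5) gives $3/\beta\le CN\beta\le C\beta+C\beta^2/\zeta_f$. Thus $\beta^3\ge c\zeta_f$.

*Lower level ($\zeta_g>0$).* Take $\vartheta=1$ and $N=\lceil2\pi\mu/\zeta_g\rceil$, in the lower placement. Put $A_k=\cos(t_k/2)=\sin(\pi k/N)$. Since $aA_k|\sin X_k|\le|\partial_xF(X_k,t_k)|+a\beta$, we have $\mathbb E\sin^2X_k\le C\beta^2/A_k^2$ for $0<k<N$.

The function $W(x)=\int_0^x|\sin s|\,ds$ satisfies

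$$|W(x')-W(x)|\le|\sin x|\,|x'-x|+|x'-x|^2.$$

By Cauchy–Schwarz, $\mathbb E|W(X_{k+1})-W(X_k)|$ is at most $C\beta^2/A_k$ for $0<k<N$, and at most $C\beta$ for $k=0$. By (5), these expectations sum to at least $c/\beta$. Therefore $c/\beta\le C\beta+C\beta^2N\log N$, which gives $\beta^3\ge c\zeta_g/\log(1/\zeta_g)$.

Since $\mathcal E=a^2\beta^2/16$, the two bounds prove the claim.

**Theorem 2(b).** Put $\beta=2\epsilon/a$ and take the classical Prandtl–Tomlinson stick–slip potential

$$F(x,t)=a\big[\tfrac12(\beta x)^2+3\cos(\beta x-t)\big].$$

Use the data $t_k=5k/N$ for $|k|\le N$. Here $N\ge10$ is the least integer with $5/N\le\max\{\zeta_f/(6\epsilon),\zeta_g/\mu\}$. Consecutive data are compatible in one of the two placements, and $N\le C/(\zeta_f/\epsilon+\zeta_g)$.

Take the $\epsilon$-stationary points $X_k$ from Lemma 5. With $w_k=\beta X_k-t_k$ and $q(w)=3\sin w-w$, stationarity reads $|q(w_k)-t_k|\le1/2$. In particular, $w_{-N}\ge3/2$ and $w_N\le-3/2$.

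On $I=[1/2,3/2]$ we have $q>1/2$, and $q$ is odd. Thus $w_k\notin I$ for $k\le0$, and $w_k\notin-I$ for $k\ge0$. If $w_0<1/2$, the sequence jumps over $I$ by index $0$. Otherwise it jumps over $-I$ after index $0$.

In either case some step has $|w_{k+1}-w_k|\ge1$, and hence $|X_{k+1}-X_k|\ge1/(2\beta)$. Summing the expected squared increments gives $CN\mathcal D\ge1/\beta^2$. This is the required bound.

**Parts (c).** Let $T=\log(2L/\zeta)$ and $M=\lceil e^{4T}\rceil$. There is a finite 3-regular graph $G_0$ of girth greater than $M$ (Erdős and Sachs, 1963). We pass to a $\mathbb Z_2$-cover of the kind used by Arzhantseva et al. (2012).

The vertices of $G$ are pairs $(u,z)$, where $u$ is a vertex of $G_0$ and $z\in\{\pm1\}^{E(G_0)}$. Traversing an edge $e$ of $G_0$ flips $z_e$. The graph $G$ is 3-regular. Choose $\gamma$ with $\cos2\gamma=1-1/M$, and set

$$\theta_{(u,z)}=\bigotimes_{e\in E(G_0)}(\cos\gamma,\ z_e\sin\gamma).$$

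A non-backtracking walk of length $k\le M$ flips $k$ distinct signs. The vectors at its ends therefore have inner product $(1-1/M)^k$.

Apply Lemma 6 to these vectors. Adjacent data are within $e^{-T}=\zeta/(2L)$, so they are compatible in the placement with the larger heterogeneity. Let $X_v$ be the points given by Lemma 5.

Call an edge $uv$ *good* if both ends satisfy the gradient condition in Lemma 6(ii) and $\|X_u-X_v\|\le1$. By Markov's inequality, an edge fails to be good with probability at most $C(T\mathcal S+\mathcal D)$.

Suppose this bound is at most $1/3$. Then, in some outcome, at least two thirds of the edges are good. There are at least as many good edges as vertices, so the good edges contain a cycle. Walk around it for $M$ steps, and let $\theta,\theta'$ be the vectors at the two ends. Lemma 6 gives

$$1<\sqrt{2-2/e}\le\|\theta-\theta'\|\le2\sqrt2e^{-T/2}+3Me^{-9T/2}\le9e^{-T/2}.$$

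This is false for large $T$. Hence $T\mathcal S+\mathcal D\ge c$, which proves Theorem 1(c). The same argument with $\epsilon^2$ in place of $\mathcal S$ proves Theorem 2(c). ∎

### C.3 Proof of Supporting Lemmas

#### C.3.1 Proof of Lemma 5

Split the agents into groups whose sizes differ by at most one. We arrange *copies* of these groups into *cells*, subject to three conditions:

1. A cell consists of copies of distinct groups and omits at most $b$ agents.
2. Each copy lies in at most two cells.
3. Two cells that share a copy have no other group in common.

Run the algorithm on all copies with the same public coin. Each copied agent communicates with the agents in its cells and receives empty messages from all other identities. By conditions 2 and 3, it has at most one partner of each identity.

Every cell then sees a legal execution in which exactly its own agents are honest. In that execution, the omitted agents are Byzantine and simulate all copies outside the cell.

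We give each vertex of $G$ its own cell and join adjacent vertex cells by a chain of at most nine further cells. Copies in the cell of $v$ hold $t_v$. The other copies along the chain for $uv$ hold $t_u$. Every cell is therefore an admissible instance.

*Paths.* Use three groups, each of size at most $\lceil n/3\rceil\le b$. Place copies in a row, in the order $1,2,3,1,2,3,\ldots$, and let consecutive pairs be cells. Every second cell is a vertex cell.

*Cubic graphs.* Here $n\ge5$. Use five groups, assigning surplus agents to groups $3,5,1,2$ in that order. Checking the five residues of $n$ shows that every pair of groups other than $\{3,5\}$ contains at most $\lceil2n/5\rceil\le b$ agents. Any triple containing $3$ or $5$ thus satisfies condition 1.

Each vertex gets a cell of type $\{1,2,3\}$, and its three edges are assigned to its three copies. Suppose an edge must link a copy of group $i$ to a copy of group $j$, with $i<j$. Let $k$ be the remaining element of $\{1,2,3\}$, and use the chain

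$$\{1,2,3\}\overset{i}{-}\{i,4,5\}\overset{4}{-}\{4,j,k\}\overset{k}{-}\{k,i,5\}\overset{5}{-}\{5,j,4\}\overset{j}{-}\{1,2,3\}.$$

The labels indicate the shared copies. Since $i\ne3$, every triple contains $3$ or $5$. If $i=j$, insert an extra cell of type $\{1,2,3\}$ and link the two ends to its two copies of the other groups.

*The points.* Let $X_v$ be the mean output in the cell of $v$. The stationarity bound is immediate. Each copy contains at least one sixth of the agents in its cell, so its mean is within mean-square distance $6\mathcal D$ of the cell mean. The triangle inequality along a chain gives $\mathbb E\|X_u-X_v\|^2\le C\mathcal D$.

For the last assertion, replace $X_v$ by the output of an agent in that cell whose mean-square distance from the cell mean is at most $\mathcal D$. ∎

#### C.3.2 Proof of Lemma 6

The variable $x$ will encode a point of hyperbolic space and a periodic clock. In one phase of the clock, the point is pulled to a target determined by $\theta$. In another, it is pushed far outward, where nearby directions separate exponentially. The clock can stop only when the point is far out and aligned with $\theta$.

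**Step 1: Hyperbolic space.** Equip the open unit ball with the Klein metric $d$, defined by

$$\cosh d(p,p')=\frac{1-\langle p,p'\rangle}{\sqrt{(1-\|p\|^2)(1-\|p'\|^2)}}.$$

Then $\|p\|=\tanh d(0,p)$. Put $\Lambda=\log\cosh d$, so that $d-\log2\le\Lambda\le\min\{d,d^2/2\}$.

The gradient of $\Lambda(\cdot,z)$ points away from $z$ and has length $\tanh d(\cdot,z)$. Along a unit-speed geodesic, $\Lambda(\cdot,z)$ equals $\log\cosh(t-t_0)$ plus a constant. Its first two derivatives there are bounded by $1$.

We use an explicit form of the Hilbert embedding of Faraut and Harzallah (1974). For $\iota(p)=(p^{\otimes k}/\sqrt k)_{k\ge1}$,

$$\langle\iota(p),\iota(p')\rangle=-\log(1-\langle p,p'\rangle),\qquad\tfrac12\|\iota(p)-\iota(p')\|^2=\Lambda(p,p').\tag{6}$$

In particular, $\iota$ is $1$-Lipschitz for $d$, and $\hat\iota(p)=(\iota(p),\Lambda(0,p))$ is $\sqrt2$-Lipschitz.

Let $P$ be the closed hyperbolic ball of radius $5T$ around $0$. Let $\mathcal C$ be the compact convex set of means $(m,s)=\int\hat\iota\,d\nu$, over probability measures $\nu$ on $P$. On $\mathcal C$ we have $\|m\|\le\sqrt{10T}$ and $0\le s\le5T$.

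**Step 2: The function.** Fix smooth $2\pi$-periodic functions $\gamma_1\ge1$ and $\gamma_2$ such that

$$\gamma_2'\le-6\ \text{ where }\cos\phi\ge-\tfrac12,\qquad\gamma_1'\le-(5+\max\gamma_2')\ \text{ where }\cos\phi\le\tfrac12.$$

They exist because each derivative is constrained only on a proper closed arc. For $w=(\varphi,m,s)\in\mathbb R\times\mathcal C$, $\phi=\varphi/T$ and $\|y\|\le2\sqrt T$, define

$$E(w;y)=s-\tfrac12\|m\|^2+\eta\Big[(s-T)\cos\phi+\gamma_1(\phi)\big(2T-\langle m,y\rangle\big)+T\gamma_2(\phi)\Big].$$

The bracket is $O(T)$, its $y$-gradient is $O(\sqrt T)$, and its Hessian in $(w,y)$ is $O(1)$. For a small absolute constant $\eta$, the Hessian of $E$ therefore has norm at most $2$. In the spirit of Lasry and Lions (1986), set

$$F_T(x,y)=\min_{w\in\mathbb R\times\mathcal C}\ E(w;y)+2\|x-w\|^2.$$

The minimized function is $2$-strongly convex in $w$. Its minimizer is unique and $C$-Lipschitz in $(x,y)$. Hence $\nabla_xF_T=4(x-w)$ and $\nabla_yF_T=\nabla_yE(w;y)$ are $C$-Lipschitz. Also $\|\nabla_yF_T\|\le C\sqrt T$ and $F_T(0,y)-\inf_xF_T(x,y)\le CT$.

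**Step 3: Optimality conditions.** Let $q=\tanh(T)\,\theta$ and $y_\theta=\iota(q)$. Suppose $\mathbf e=\nabla_xF_T(x,y_\theta)$ has norm at most $\epsilon_0$, an absolute constant much smaller than $\eta$. Let $w$ be the minimizer, with $(m,s)$ represented by a measure $\nu$. Then

$$\langle\nabla_wE-\mathbf e,\ w'-w\rangle\ge0\quad\text{for all }w'\in\mathbb R\times\mathcal C.$$

Put $\xi=2-\langle m,y_\theta\rangle/T$. We have $\xi\ge0$, since $-\log(1-\tanh T)\le2T$. Varying $\varphi$ and using $|s/T-1|\le4$ gives

$$\gamma_1'(\phi)\,\xi+\gamma_2'(\phi)\ge-5.\tag{7}$$

Varying $(m,s)$ shows that every point in the support of $\nu$ minimizes $\langle\nabla_{(m,s)}E-\mathbf e_{(m,s)},\hat\iota(p)\rangle$ over $p\in P$. By (6), this function equals, up to a constant,

$$V(p)+\eta U(p)-\langle\mathbf e_{(m,s)},\hat\iota(p)\rangle,$$

where

$$V(p)=\int\Lambda(p,z)\,d\nu(z),\qquad U(p)=\gamma_1\Lambda(p,q)-(\gamma_1-\cos\phi)\Lambda(p,0).$$

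Consequently, at a support point, every unit direction $\tau$ whose geodesic initially stays in $P$ satisfies

$$\partial_\tau V+\eta\,\partial_\tau U\ge-\sqrt2\,\epsilon_0.\tag{8}$$

**Step 4: The support is small.** Suppose the support has diameter $\varrho>0$, attained at $p,p'$. Let $\tau,\tau'$ point from each of these toward the other. Both directions are allowed in (8) because $P$ is convex.

For a support point $z$, let $r=d(p,z)$ and let $\psi$ be the angle at $p$ between $z$ and $p'$. The hyperbolic law of cosines and $d(z,p')\le\varrho$ give

$$\tanh r\cos\psi\ge\coth\varrho\,(1-\operatorname{sech}r).$$

The same inequality holds at $p'$. Every $z$ is at distance at least $\varrho/2$ from $p$ or from $p'$. Integrating over $z$ yields

$$\partial_\tau V(p)+\partial_{\tau'}V(p')\le-\coth\varrho\,\big(1-\operatorname{sech}(\varrho/2)\big)\le-c\min\{\varrho,1\}.$$

The derivative bounds in Step 1 give $|\partial_\tau U(p)+\partial_{\tau'}U(p')|\le C\min\{\varrho,1\}$. For small $\eta$, adding the two instances of (8) gives $\varrho\le C\epsilon_0$.

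It follows that $|\partial_\tau V|\le C\epsilon_0$ at every support point and in every unit direction. This also holds when $\varrho=0$. For small $\epsilon_0$, (8) becomes

$$\partial_\tau U\ge-1/4.\tag{9}$$

**Step 5: Where the clock stops.** Suppose $\cos\phi\ge1/2$. Applying (9) at a support point $p\ne q$, in the direction of $q$, gives

$$-\gamma_1\tanh d(p,q)+\gamma_1-\tfrac12\ge-\tfrac14.$$

Thus $d(p,q)\le C$ throughout the support. By (6), $\langle\iota(p),y_\theta\rangle=\Lambda(0,p)+\Lambda(0,q)-\Lambda(p,q)\ge2T-C$, so $\xi\le C/T$. The left side of (7) is then at most $C/T-6$, a contradiction for large $T$.

Hence $\cos\phi<1/2$, and (7) implies

$$0\le(5+\max\gamma_2')\,\xi\le5+\gamma_2'(\phi).$$

This forces $\cos\phi<-1/2$ and $\xi\le1$. Some support point $p$ therefore has $\langle\iota(p),y_\theta\rangle\ge T$, which means $\langle p,q\rangle\ge1-e^{-T}$. In particular, $\|p\|\ge1-e^{-T}$ and $\|p-\theta\|^2\le2e^{-T}$.

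If $p$ were interior to $P$, the outward radial direction would satisfy

$$\partial_\tau U\le\gamma_1-(\gamma_1+\tfrac12)\|p\|\le-\tfrac12+Ce^{-T},$$

contradicting (9). Writing $x_m$ for the $m$-component of $x$, we conclude that

$$d(0,p)=5T,\qquad\|p-\theta\|\le\sqrt2e^{-T/2},\qquad\|x_m-\iota(p)\|\le\epsilon_0/4+\varrho\le1.\tag{10}$$

**Step 6: Finite dimension and scaling.** Choose a finite-dimensional subspace $\mathbb V$ that contains all the $y_\theta$ and lies within $\epsilon_0/8$ of every point of the compact set $\iota(P)$. Restrict $x_m$ and $y$ to $\mathbb V$. The discarded component of $4(x-w)$ has norm at most $\epsilon_0/2$. Thus (10) holds whenever the restricted gradient has norm at most $\epsilon_0/2$.

Define

$$F(x,t)=\frac aT\,F_T\Big(\sqrt T\,x,\ \frac{2\sqrt T\,t}{\sqrt{1+\|t\|^2}}\Big).$$

The map $t\mapsto t/\sqrt{1+\|t\|^2}$ has bounded first and second derivatives. By Step 2, $F$ meets the requirements of Appendix C.1 for small $a$.

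All the $y_\theta$ have the same norm, which is at most $\sqrt{2T}$. Hence the second argument equals $y_\theta$ at $t_\theta=\lambda y_\theta$, for a common $\lambda\le1$. Property (i) follows from

$$\|y_\theta-y_{\theta'}\|^2=2\log\big(1+\sinh^2T\,(1-\langle\theta,\theta'\rangle)\big).$$

Property (ii) is (10), applied at $\sqrt T\,x$.

For (iii), suppose $\|x-x'\|\le1$. By (10), $\|\iota(p)-\iota(p')\|\le\sqrt T+2\le\sqrt{2T}$, so $\cosh d(p,p')\le e^T$. Both points lie at distance $5T$ from $0$, so

$$\cosh d(p,p')=1+\tfrac12\|p-p'\|^2\cosh^2(5T).$$

This gives $\|p-p'\|\le3e^{-9T/2}$. ∎
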